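# Polytopes with Reversible Circuit Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt and Viss showed that all circuit walks in a polyhedron are reversible exactly when they visit only vertices. They obtained examples from lattice polytopes whose circuit walks are integral and whose only lattice points are vertices. We prove that, for polytopes, this is the only way in which reversibility arises, up to an explicit list of exceptions. A minimally represented polytope, simple or degenerate, has only reversible circuit walks if and only if it is affinely a product of one such lattice polytope and of exceptional factors. The exceptions are five families and six sporadic polytopes. We deduce that a $d$-dimensional polytope with $f$ facets and only reversible circuit walks has circuit diameter at most $\min\{d,f-d\}$.

## 1 Introduction

Circuit walks relax the edge walks of the simplex method by allowing every direction that could become an edge direction for some right-hand side [2]. The Circuit Diameter Conjecture [2,4] proposes that any two vertices of a $d$-dimensional polyhedron with $f$ facets are joined by such a walk with at most $f-d$ steps. For general polyhedra, Natura [9] proved the bound $O(m^2\log m)$, where $m$ is the number of equations in standard form.

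We recall the notation. A *circuit* of $P=\{x: Ax=b,\ Bx\le c\}$ is a nonzero $g\in\ker A$ for which $Bg$ has minimal support. Equivalently, $A$ and the rows of $B$ that vanish on $g$ have a one-dimensional common kernel. We allow real data and regard circuits as directions. Unless stated otherwise, representations are minimal, with one inequality for each facet.

**Definition 1.** A *circuit walk* is a sequence of points of $P$, beginning and ending at vertices, in which each point arises from the previous one by a step of maximal feasible length along a circuit. Following [1], $P$ is *VCW* if its circuit walks visit only vertices. An integral polytope is *ICW* if its circuit walks visit only integer points.

A basic difficulty is that the reverse of a maximal step need not be maximal. Borgwardt and Viss [1, Theorem 2] proved that all circuit walks in $P$ are reversible if and only if $P$ is VCW. They also proved that integral polyhedra with a totally unimodular constraint matrix are ICW [1, Theorem 3]. Call an integral polytope *empty* if its only integer points are its vertices. An empty ICW polytope is clearly VCW, and this explains their examples from combinatorial optimization.

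Their structural results concern a smaller class, the simple polytopes whose circuit walks follow edges; see also [3]. They point to degeneracy as the main obstacle to going further. We determine the structure of all VCW polytopes, with no assumption of simplicity or rationality.

Some of our tools have relatives elsewhere. VCW polygons are instances of the $U$-polygons of discrete tomography [6]. The hyperplanes we cut with are splits in the sense of [7]. The flag argument in Lemma 5 is familiar from compressed polytopes [13]. In one step we use a classification of regular matroids by Oxley and Pfeil [11].

### Outline

Section 2 states the results. Section 3 develops the tools. Section 4 treats polytopes that have a 2-face with at least five vertices, and Section 5 treats all others. Section 6 completes the classification and proves the diameter bound.

## 2 Results

We write $\cong$ for affine equivalence and $\varepsilon_i$ for unit vectors. A polygon is *large* if it has at least five vertices. Let $D_n$ be the lattice of integer vectors with even coordinate sum. Its *roots* are the vectors $\pm\varepsilon_i\pm\varepsilon_j$ with $i\ne j$.

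### 2.1 Exceptional Polytopes

The exceptional polytopes of the **first kind** are:

- the *dihedral polygons*: large equiangular polygons whose side lengths alternate between two values, which may be equal;
- the *cube slices* $C(m,k+\theta)=\{x\in[0,1]^m:\sum x_i=k+\theta\}$, for integers $1\le k\le m-2$ and $0<\theta<1$; those with $m=4$ are the *truncated tetrahedra*;
- the *truncated cubes* and *truncated octahedra*: the convex hulls of the signed permutations of $(a,1,1)$ and of $(0,a,1)$, for $0<a<1$;
- the *chamfered tetrahedron*: a cube with four pairwise nonadjacent corners cut off through the midpoints of their edges;
- the regular dodecahedron.

These polytopes are simple, and each of their edges lies in a large 2-face. The exceptional polytopes of the **second kind** are:

- the *tropical balls* $T_d=\{x\in\mathbb R^{d+1}/\mathbb R\mathbf 1:|x_i-x_j|\le1\}$, for $d\ge3$;
- the 4-polytope $B_{3,3}$ of $3\times3$ matrices with entries in $[-1,1]$ and zero row and column sums;
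- the cuboctahedron and the 24-cell: the convex hulls of the roots of $D_3$ and of $D_4$;
- the *capped 24-cell*: the convex hull of the 24-cell and $\pm2\varepsilon_1$.

These polytopes are degenerate and have no large 2-face.

### 2.2 A Classification of VCW Polytopes

**Theorem 1.** *A minimally represented polytope $P$ is VCW if and only if*
$$P\cong K_1\times\dots\times K_r\times Q,$$
*where $r\ge0$, each $K_i$ is exceptional, and $Q$ is an empty ICW polytope, possibly a point.*

Redundant inequalities only add circuits, so the condition is necessary for every representation.

**Corollary 1.** *A VCW polytope of dimension at least five that is not affinely a nontrivial product is affinely a cube slice, a tropical ball, or an empty ICW polytope.*

We do not enumerate the possible factors $Q$. They include all 0/1-polytopes with a totally unimodular description. Theorem 1 reduces the VCW level of the hierarchy of [1] to the ICW level, and it finds a lattice although none is assumed. It rests on two splitting theorems.

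**Theorem 2.** *A VCW polytope with a large 2-face is affinely a product $K\times Q$ with $K$ of the first kind.*

**Theorem 3.** *Let $P$ be a VCW polytope with no large 2-face. In suitable affine coordinates, $P$ is integral and each facet has an integral inequality whose slack changes by at most one along every edge. In these coordinates, either $P$ is empty, or $P\cong K\times Q$ with $K$ of the second kind.*

### 2.3 Circuit Diameters

The following is a circuit counterpart of Naddef's bound for 0/1-polytopes [8]. Cubes attain it.

**Theorem 4.** *If all circuit walks in a $d$-dimensional polytope with $f$ facets are reversible, then its circuit diameter is at most $\min\{d,f-d\}$.*

## 3 Tools for Theorems 2 and 3

A *system* is a polytope $P$ together with finitely many affine functions, called *constraints*, that include a slack function for each facet. We rescale and shift constraints freely, and write $\dot a$ for the linear part of $a$. A *flat* is a common kernel of some of these linear parts, so circuits span the one-dimensional flats. The system is VCW if every maximal circuit step from a vertex ends at a vertex. This agrees with Definition 1, since any step can be continued to a walk that ends at a vertex.

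The *levels* of a constraint are its values at vertices. A *section* is a set $P\cap(v+L)$, where $v$ is a vertex and $L$ is a flat. Every face is a section. A one-dimensional section is a *chord*.

**Lemma 1.** *The following hold in a VCW system.*

*(a) The vertices of a section are vertices of $P$. The section is VCW with the restricted constraints, and hence also in its minimal representation.*

*(b) (Edge rule.) For every constraint, the ends of an edge lie on equal or consecutive levels.*

*(c) (Crossing rule.) Fix some constraints at their values at a vertex. If the resulting affine space meets a face $F$, then it contains a vertex of $F$.*

*Proof.* An edge of a section that starts at a vertex of $P$ is a chord, so it ends at a vertex of $P$. The graph of the section is connected, and its circuits are circuits of $P$. This gives (a). A level crossed in the interior of an edge would produce a new vertex of a section, which gives (b). In (c), the intersection with $F$ is a nonempty face of a section. ∎

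**Lemma 2.** *Consider a VCW system on a polygon with vertices $v_i$, $i\in\mathbb Z_N$, and put $e_i=v_{i+1}-v_i$.*

*(a) For each nonconstant constraint there is an $m$ such that distinct vertices $v_i,v_j$ have the same level exactly when $i+j=m$.*

*(b) There are numbers $\lambda_i=\lambda_{i+2}$ with*
$$e_{i-1}+e_{i+1}=\lambda_ie_i. \tag{1}$$
*The polygon is a triangle ($\lambda_i=-1$), a parallelogram ($\lambda_i=0$), or affinely dihedral. In the last case $\lambda_i>0$ and $\kappa:=\lambda_0\lambda_1=4\cos^2(2\pi/N)$.*

*(c) If the polygon is large and a nonconstant constraint agrees at $v_{-1}$ and $v_1$, then $\lambda_0=\lambda_1$.*

*Proof.* By the edge rule, both monotone boundary paths visit every level. This gives (a).

By (a), both $v_{i+2}-v_{i-1}$ and $v_{i+3}-v_{i-2}$ are multiples of $e_i$. The first fact gives (1). Since
$$e_{i-2}+e_{i+2}=\lambda_{i-1}e_{i-1}+\lambda_{i+1}e_{i+1}-2e_i,$$
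the second gives $\lambda_{i-1}=\lambda_{i+1}$. By the recurrence, the affine reflection with $v_i\leftrightarrow v_{i+1}$ and $v_{i-1}\leftrightarrow v_{i+2}$ preserves the polygon. These reflections generate a finite group. In an invariant metric the polygon is equiangular with alternating sides, and $\lambda_i|e_i|=2\cos(2\pi/N)|e_{i+1}|$. This proves (b).

In (c), part (a) makes $e_{-2}+e_1$ a multiple of $e_{-1}+e_0$. By (1), this means $\lambda_{-1}=\lambda_0$. ∎

An edge that has exactly one end in a given facet is called *rising*. A polytope is *uneven* if each edge is parallel to a longer chord. Large VCW polygons are uneven by (1), and hence so are all polytopes of the first kind.

**Lemma 3.** *The following hold in a VCW system.*

*(a) If all rising edges at a facet $F$ are parallel, then the polytope is a prism over $F$.*

*(b) On a prism $F+[0,\gamma]$ with $F$ uneven, every constraint is constant on $F$ or along $\gamma$.*

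*(c) Let $F$ be an uneven face of $P$. If every face having $F$ as a facet is a prism over $F$, then $P\cong F\times Q$ for some $Q$.*

*Proof.* (a) By the edge rule the rising edges have a common vector $\gamma$. The inner cones at the vertices of $F$ show that the polytope lies in $F+\mathbb R_+\gamma$. By the crossing rule, every vertex projects along $\gamma$ to a vertex of $F$, and so lies on a rising edge.

(b) Suppose that $\dot a(\gamma)\ne0$ and $\dot a(e)\ne0$ for an edge $e$ of $F$. For any chord $c$ of $F$ parallel to $e$, the parallelogram $c+[0,\gamma]$ is a section. By Lemma 2(a), $a$ is constant on one of its diagonals. Thus $a$ changes by $|\dot a(\gamma)|$ along every such chord, and they all have the same length. This is a contradiction.

(c) Let $W$ be spanned by the directions of the prisms. Then $W$ and the direction space of $F$ span that of $P$. By (b), each constraint is constant along one of these two spaces. Hence their sum is direct and $P$ is a product. ∎

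## 4 Proof of Theorem 2

### 4.1 Dimension Three

Let $F$ be a large facet of a VCW 3-polytope $G$, labeled as in Lemma 2. The other facet through $e_i$ is *side $i$*. The edge $e_i$ has *type* $3$, $4$ or $L$ according as this side is a triangle, a parallelogram or large. Let $z$ and $s_i$ be the slacks of $F$ and of side $i$, scaled to have first positive level $1$.

We use the coordinates $(x,y,z)=(s_{-1},s_0,z)$. Then
$$v_0=0,\quad v_1=(1,0,0),\quad v_{-1}=(0,1,0),\quad v_2=(1+\lambda_0,1,0).$$
The point $(1,1,0)$ is interior to $F$. By the crossing rule,
$$\text{no vertex of } G \text{ has } x=y=1. \tag{2}$$

**Proposition 1.** *The polytope $G$ is simple. The cyclic pattern of types around $F$, and $G$ up to affine equivalence, are given by one of the following rows.*

| Pattern | Polytope |
|---|---|
| $4^N$ | prism over $F$ |
| $L^5$ | regular dodecahedron |
| $(3L)^3$ | truncated tetrahedron |
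| $(4L)^3$ | truncated octahedron |
| $(3LL)^2$ | chamfered tetrahedron |
| $(3L)^4$ | truncated cube |

*Moreover, $F$ and its rising edges determine $G$.*

*Proof.* **Step 1: The vertices of a large facet are simple.** By the edge rule and (2), a rising edge at $v_0$ ends at $(0,0,1)$, at $u=(1,0,1)$ or at $u'=(0,1,1)$. Suppose that $v_0$ is not simple. Then its rising edges end at $u$ and $u'$, and $t=x+y-z$ is the slack of a facet $T$.

Write $s_1=1-x+\lambda_0y+cz$. Its values $c$ at $u$ and $1+\lambda_0+c$ at $u'$ lie in $\{0,1,1+\lambda_0\}$ by the edge rule. So $c=0$. Hence sides $0$ and $1$ share the edge $[v_1,u]$, and $v_1$ is simple.

The vertical line $\ell=\{s_1=0,\ y=1\}$ contains $v_2$, where $t=2+\lambda_0$. We find two more vertices on it.

- The polygon $G\cap\{t=1\}$ has the edge $[v_1,v_{-1}]$. Its other edge at $v_1$ lies in side $1$ and ends at level $y=1$, hence on $\ell$.
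- In $T$, the edge that follows $[v_0,u]$ ends at a vertex $w$ with $y=1$. We have $w\ne u'$, since $[u,u']$ crosses the level $s_1=1$. As $x,s_1\ge0$, the vertex $w$ lies vertically above $[v_{-1},v_2]$. By the crossing rule it lies above $v_2$, hence on $\ell$.

Three collinear vertices are impossible.

**Step 2: The patterns.** Let $\gamma_i$ be the rising edge vector at $v_i$. Relation (1) in side $i$ reads $\gamma_{i+1}-\gamma_i=\mu_ie_i$. Thus
$$s_1=1-x+\lambda_0y+\mu_0z,$$
and the edge rule gives $\mu_0\in\{-1,0,\lambda_0\}$. The same holds for every edge. In particular, two large facets assign the same $\lambda$ to a common edge. Also $\sum\mu_ie_i=0$. We need two rules.

(R1) *Both neighbors of an edge of type $3$ have type $L$.* Let $e_0$ have type $3$. If $e_1$ has type $3$, then the rising edge at $v_0$ goes from $s_2=1+\lambda_1$ to $s_2=0$ and skips a level. If $e_1$ has type $4$, then the line through the vertex $v_2+\gamma_1$ in direction $\gamma_0$ meets $F$ at the interior point $v_2-e_0$.

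(R2) *Edges at distance two do not have types $L$ and $4$.* Let side $0$ be large. Then its vertex $(0,0,1)$ is simple, and has neighbors $(1,0,*)$ and $(0,1,*)$. By (2), the facet through these three vertices is not a parallelogram. This is (R2) for side $0$, and any large facet with an edge of type $L$ can play that role.

Assume now that the pattern is not $4^N$. By (R1), type $L$ occurs. By both rules, no two adjacent edges have type $4$.

Suppose that $N\ge7$, so $\kappa>1$. Along $v_2,v_1,v_0,v_{-1},v_{-2}$, the slack $s_2$ has increments $1,\lambda_1,\kappa-1,\lambda_1(\kappa-2)$. If $e_0$ has type $L$, then $\dot s_2(\gamma_0)=\mu_1+\kappa$ is positive and must equal $\kappa-1$. So the types alternate between $3$ and $L$, and $N$ is even. Relabel so that $e_1$ has type $L$. Then $\dot s_2(\gamma_{-1})=\lambda_1(\kappa-1)$, which violates the edge rule if $\kappa>2$. Hence $N=8$.

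Suppose that $N=5$. The two edges at distance two from an edge of type $4$ would be adjacent and both of type $4$. So only types $3$ and $L$ occur. Since $\sum\mu_ie_i=\sum e_i=0$, the edges of type $3$ sum to zero. There are at most two of them, and therefore none.

Suppose that $N=6$. In the equiangular metric, $m_i=\mu_i|e_i|$ equals $-|e_i|$, $0$ or $|e_{i+1}|$. The relation $\sum\mu_ie_i=0$ gives $m_i+m_{i+1}=m_{i+3}+m_{i+4}$. So the two types at a vertex are $\{3,L\}$ exactly when this holds at the opposite vertex. If type $3$ occurs, this leaves $(3L)^3$ and $(3LL)^2$. Otherwise (R2) leaves $(4L)^3$ and $L^6$.

**Step 3: The pattern determines $G$.** For $4^N$ use Lemma 3(a). In the other cases, we show that each large side has the same pattern and parameters as $F$.

If $e_{-1}$ and $e_0$ have type $L$, then $s_1$ restricts to $1+\lambda_0(y+z)$ on side $-1$. By Lemma 2(c) this side is affinely regular. By symmetry, all three facets at $v_0$ are regular, with the same $\lambda$ and hence the same $N$. The claim follows for $L^5$, $L^6$ and $(3LL)^2$. In case $L^6$ all facets would be hexagons, contrary to Euler's formula.

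In case $(4L)^3$, a large side has adjacent types $4$ and $L$. So it has the same pattern, and the common edge fixes its parameters.

In the remaining cases let $e_0$ have type $3$, and let $\nu$ be the parameter of $\gamma_0$ in side $-1$. The vertex $(0,1,1+\nu)$ of that side also lies on side $1$. Since $s_1=1-x+\lambda_0y-z$, we get $\nu=\lambda_0$. Side $-1$ also has consecutive types $3,L,3$, and the claim follows.

Every rising edge lies in a large side. By connectivity, all vertices of $G$ lie on large facets of this form and are simple. Given the three edges at one vertex, relation (1) determines the edges at each neighbor, and so determines $G$. The listed polytopes realize all remaining patterns and parameters. ∎

**Lemma 4.** *In a VCW system on $G$, suppose that the set of minimizers of some constraint is an edge of $F$. Then $G$ is a truncated tetrahedron, the edge has type $L$, and no other edge of $F$ has this property.*

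*Proof.* Let the edge be $e_{-1}$. By the edge rule at $v_0$, the constraint is $x+z$. It has the consecutive levels $1$ and $1+\lambda_0$ at $v_1$ and $v_2$, and the value $2+\mu_0$ at $v_1+\gamma_1$. So $e_0$ does not have type $L$.

If $e_0$ has type $4$, then $\lambda_0=1$. The equations $x+z=s_1=1$ hold at the vertex $(0,0,1)$ and meet $F$ only at $(1,1,0)$, which is impossible. So $e_0$, and likewise $e_{-2}$, has type $3$.

In a truncated cube the constraint would be $x_1+x_2$, up to symmetry. But the edge from $(1,-a,1)$ to $(a,-1,1)$ crosses its level $0$.

So we may take $G=C(4,1+\theta)$ and $F=\{x_4=0\}$, and the constraint is some $x_i+x_4$. If both $x_1+x_4$ and $x_2+x_4$ were constraints, their levels at $(0,0,1,\theta)$ would meet $F$ only at the nonvertex $(\theta,\theta,1-\theta,0)$. ∎

### 4.2 Higher Dimensions

**Proposition 2.** *Let a VCW polytope $G$ have a facet $F$ of the first kind, with $n=\dim F\ge3$. Then $G$ is a prism over $F$, or both $F$ and $G$ are cube slices.*

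*Proof.* We use induction on $n$. For $n=3$, we carry out both steps below for all other $F$ before treating truncated tetrahedra.

**Step 1: Each vertex $v$ of $F$ has only one rising edge.** Let $e_1,\dots,e_n$ be the edge vectors of $F$ at $v$. Let $G_j\ne F$ be the facet containing all of them except $e_j$, with slack $s_j$ scaled so that $s_j(v+e_j)=1$. Let $z$ be the slack of $F$, with first positive level $1$.

The end $u$ of a rising edge has $z=1$ and $s_j\in\{0,1\}$. Call $\{j:s_j(u)=1\}$ its *support*. As in (2), no support contains $i,j$ if $e_i,e_j$ span a large 2-face. If $F$ is a cube slice, supports have at most one element, because
$$\{x_i=x_j=\theta\}\text{ meets } F\text{ but contains none of its vertices}\quad(i\ne j). \tag{3}$$

Suppose that there are several rising edges. Then no support is empty. If $F\cap G_j$ is of the first kind, then $G_j$ is simple, by Proposition 1 or by induction. It therefore contains exactly one rising edge at $v$.

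If $n\ge4$, this applies to all but at most one $j$. If $n=3$ and all three 2-faces at $v$ are large, it applies to every $j$. In both cases supports are singletons, so two rising edges lie in a common simple $G_j$, a contradiction.

Otherwise $n=3$, and we may assume that $e_3$ is the common edge of the two large 2-faces at $v$. Since $G_1$ and $G_2$ are simple, the supports are either $\{3\},\{1,2\}$ or $\{1\},\{2\}$. In the first case $s_1+s_3-z$ defines a facet of $G$. On $F$ it is minimized exactly on $e_2$, contrary to Lemma 4. In the second case, the same argument with $s_1+s_2-z$ shows that $F$ is a truncated tetrahedron.

In this last case, write the ends of the rising edges as $v+e_1+\gamma$ and $v+e_2+\gamma$. On $G_1$, the slack $s_2$ is minimized exactly on $e_3$. By Lemma 4, $G_1$ is a truncated tetrahedron in which $e_2$ has type $3$. So the rising edge of $G_1$ at $v+e_2$ is $\gamma$, and it lies in a hexagonal side.

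Let $H$ be the hexagon of $F$ through $v+e_1$ and $v+e_2$, and let $G'$ be the other facet containing $H$. By the last assertion of Lemma 4, the slack of $G'$ vanishes on the whole hexagonal side just found. The same holds with the indices $1,2$ exchanged. So in $G'$ the hexagon $H$ has consecutive types $L,4,L$, and $G'$ is a truncated octahedron. By that case, $G$ is a prism over $G'$ and is simple, a contradiction.

**Step 2: The types.** Let $\gamma(v)$ be the rising edge vector at $v$. Each edge $e=v'-v$ of $F$ now has one side 2-face, and so a type and a number $\mu(e)$ with $\gamma(v')-\gamma(v)=\mu(e)e$. Around a large 2-face, the types follow Proposition 1. Summing around other 2-faces shows that $\mu$ is constant on a triangle and agrees on opposite edges of a parallelogram.

Let $s$ define a facet of $G$ that meets $F$ in a ridge. For any edge path in $F$ from that ridge to $v$,
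$$\dot s(\gamma(v))=\sum_e\mu(e)\,\dot s(e). \tag{4}$$
If all types are $4$, then $G$ is a prism. Assume otherwise.

*The dodecahedron.* All types are $L$. Such a slack $s$ has four levels on $F$. At a vertex of the third level, two edges of $F$ decrease $s$ and one increases it. By (4), the rising edge also increases it. The section of $G$ at this level thus has a pentagonal facet and a vertex of degree four, contrary to Proposition 1.

*The chamfered tetrahedron.* Place $F$ in $[0,2]^3$ with any uncut corner at $0$, so that its edges there are $\varepsilon_1,\varepsilon_2,\varepsilon_3$. The triangle at $\varepsilon_i$ gives a constraint $r_i$ that equals $1+x_1+x_2+x_3-2x_i$ on $F$. Its levels on $F$ are $0,1,2,4,5$.

If $\varepsilon_1$ has type $3$, apply (R1) and (4) to the path $\varepsilon_3,0,\varepsilon_1,(2,1,0)$. The last rising edge takes $r_3$ from $4$ to $6$, which skips a level. So the edges at $0$ have type $4$ or $L$.

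At the rising neighbor of $0$ we have $r_i=1+\mu(\varepsilon_i)$. If all three types are $L$, these levels meet $F$ only at $(1,1,1)$. If $\varepsilon_1$ has type $4$ and $\varepsilon_3$ has type $L$, the levels of $r_1,r_3$ meet the face $x_3=0$ of $F$ only at $(\frac12,\frac12,0)$. Both contradict the crossing rule. So every hexagon has two adjacent edges of type $4$, and all types are $4$.

*Truncated cubes.* Either all triangle edges have type $3$ and all other edges type $L$, or the reverse holds. After a shear, the ends of the rising edges are the signed permutations of $u=(1,1,1)$ or of $u=(0,1+a,1+a)$, at height $z=1$.

In the first case all functions $\pm x_1\pm x_2\pm x_3-(1-a)z$ are constraints. Fixed at $u$, the three with one minus sign among the $x_i$ meet $F$ only at $(a,a,a)$. In the second case $x_1-az$, $x_2-az$ and $x_3-x_1-x_2-az$ are constraints. Fixed at $u$, they meet $F$ only at $(-a,1,1-2a)$. Neither point is a vertex.

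*Truncated octahedra.* Write $F$ as the convex hull of the permutations of $v=(0,p,p+q,2p+q)$, with $p,q>0$. An edge has *class $i$* if it exchanges the $i$th and $(i+1)$st smallest entries. By the case already treated, no facet of $G$ is a chamfered tetrahedron. So the pattern on each hexagon has period two. Using the squares as well, $\mu$ takes a single value $\mu_i$ on class $i$, with
$$\mu_1p,\ \mu_3p\in\{-p,0,q\},\qquad \mu_2q\in\{-q,0,p\}.$$

Let $X_S$ be the constraint that extends $\sum_{i\in S}x_i$ and comes from the ridge on which this sum is minimal. By (4), the values at $v+\gamma(v)$ are
$$X_2=p+\mu_1p,\qquad X_3=p+q+\mu_1p+\mu_2q,\qquad X_{13}=p+q+\mu_2q,$$
$$X_{23}=2p+q+\mu_2q+\mu_1p,\qquad X_{14}=2p+q+\mu_2q+\mu_3p.$$
Up to the symmetry that exchanges classes $1$ and $3$, there are three cases.

- Class $1$ has type $L$. Then $X_2=p+q$, and either $X_3=p+q$ or $X_{13}=p+q$. These levels meet the face $x_1=0$ of $F$ only at $(0,p+q,p+q,2p)$.
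- Classes $1,2$ have types $3,L$. Then $X_{13}=X_{23}=2p+q$. These levels pass through the center of $F$, and on $F$ they force $x_1=x_2$.
- The types are $4,L,4$. Then $X_2=p$ and $X_{14}=3p+q$. These levels meet the face $x_4=2p+q$ of $F$ only at $(p,p,q,2p+q)$.

Vertices of $F$ have distinct entries, so each case contradicts the crossing rule.

*Cube slices.* Let $F=C(m,k+\theta)$. No 3-face of $G$ is a chamfered tetrahedron or a truncated octahedron. Indeed, such a face would be a factor of $G$, by the preceding cases and Lemma 3(c). Then $F$ would have a copy of it or a parallelogram as a face, which it does not.

So each hexagon has pattern $4^6$ or $(3L)^3$. An edge of $F$ exchanges $\theta$ with $0$ or with $1$. At a vertex, two edges of the same sort span a triangle, and two of different sorts span a hexagon. Hence the type depends only on the sort. After replacing $x$ by $\mathbf 1-x$ if necessary, the first sort has type $3$ and the second has type $L$.

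We can therefore place $G$ in the hyperplane $\sum_{i\le m+1}x_i=k+\theta$ so that every rising edge moves the entry $\theta$ to position $m+1$. Put $C=C(m+1,k+\theta)$. By Proposition 1, $G$ and $C$ have the same 3-face rising from each hexagon of $F$. These faces cover the vertices of $C$, which are thus vertices of $G$. Also, $G$ has the facet inequalities $0\le x_i\le1$ for $i\le m$, and $x_{m+1}\ge0$. It remains to show that $x_{m+1}\le1$ on $G$.

If not, some vertex $w$ of $C$ with $w_{m+1}=1$ has a neighbor $w'$ in $G$ with $w'_{m+1}>1$. Let $w_i=\theta$, and choose $j$ with $w_j=0$. By the edge rule and (3), $w'_i=0$. At most one other entry $w_l$ with $l\le m$ changes, and it changes from $1$ to $\theta$.

If there is no such $l$, then $w'$ lies in the hexagonal side with free coordinates $i,j,m+1$. Otherwise it lies in the 3-face with free coordinates $i,j,l,m+1$. That face has a hexagon adjacent to a triangle, so it is a truncated tetrahedron. In both cases all vertices of the face belong to $C$, a contradiction. Hence $G=C$. ∎

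*Proof of Theorem 2.* By Lemma 2, a large 2-face is of the first kind. Choose a maximal face $K$ of the first kind. By Propositions 1 and 2, each face having $K$ as a facet is a prism over $K$. Apply Lemma 3(c). ∎

## 5 Proof of Theorem 3

### 5.1 The Lattice

**Lemma 5.** *In a VCW system with no large 2-face, the levels of each constraint are equally spaced. Scale the spacing to $1$, and let*
$$\Lambda=\{g:\dot a(g)\in\mathbb Z\text{ for all constraints } a\}.$$
*Let $\{v\}=F_0\subset\dots\subset F_d$ be a complete flag of faces, and let $g_i$ be an edge vector at $v$ in $F_i$ but not in $F_{i-1}$. Then $g_1,\dots,g_d$ is a basis of $\Lambda$.*

*Proof.* Choose a facet slack $s_i$ that vanishes on $F_{i-1}$ but not on $F_i$, with first positive level $1$. The matrix $(\dot s_i(g_j))$ is integral and unitriangular. So every vector on which the $\dot s_i$ are integral is an integer combination of the $g_j$. This includes all edge vectors at $v$. The last assertion of the lemma will therefore follow from the first.

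Let $v$ lie on a level of $a$ with gaps $\alpha$ above and $\beta$ below. Take a minimal face through $v$ on which $a-a(v)$ takes both signs. If it is a polygon, then it is a parallelogram with $a$ constant on a diagonal, and $\alpha=\beta$.

Otherwise let $C$ be its inner cone at $v$, and put $C_0=C\cap\ker\dot a$. The function $\dot a$ does not change sign on any proper face of $C$. Hence every proper face of $C_0$ is a face of $C$. Choose a facet $R$ of $C_0$, and an edge vector $g$ spanning an extreme ray of $C_0$ outside $R$.

The two facets of $C$ through $R$ lie on opposite sides of $\ker\dot a$. Use a flag through $R$ and the upper facet, with $g$ as the last vector. Then $\dot a$ takes only the values $0$ and $\alpha$ on the chosen vectors, so $\beta\in\alpha\mathbb Z$. The lower facet gives $\alpha\in\beta\mathbb Z$. ∎

From now on, lattice points are the points of $v+\Lambda$ for a vertex $v$. By Lemma 5, the edges of a face generate all lattice vectors parallel to it. In particular, faces of dimension at most two are empty.

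Call a VCW polytope with no large 2-face *central* if it has dimension at least three, has an interior lattice point, and all of its boundary lattice points are vertices. A face that is minimal among those containing a nonvertex lattice point is central.

### 5.2 Central Polytopes

We call $T_d$ and $B_{3,3}$ *balls*. A polytope $K$ of the second kind has the following properties.

**(P1)** $K=-K$, and its lattice points are $0$ and its vertices.

**(P2)** Its vertices represent all nonzero classes of $\Lambda/2\Lambda$, with at most $\dim K-1$ exceptions.

**(P3)** Every nonzero integral linear function $a$ with $|a|\le1$ on $K$ defines a facet.

For (P1), the nonzero lattice points of $T_d$ are the nonconstant 0/1-vectors. Those of $B_{3,3}$ are the 30 oriented cycles of $K_{3,3}$. The other three polytopes have lattice $D_3$ or $D_4$, and 12, 24 or 26 nonzero lattice points. All of these points are vertices. By (P1), distinct vertices that are congruent modulo $2\Lambda$ are antipodal, so (P2) follows by counting.

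For balls, (P3) follows from total unimodularity: $a$ is a combination of independent facet normals with integer coefficients whose absolute values sum to at most one. For the other polytopes, it follows from this observation:
$$\text{a nonzero linear function with values } 0,\pm1\text{ on the roots of } D_n \text{ is } \pm y_i \text{ or } \tfrac12\textstyle\sum\pm y_i. \tag{5}$$

We use the following theorem of Oxley and Pfeil [11]: *a simple connected regular matroid whose dual has no two skew circuits is the cycle matroid of a complete graph or of a cycle, or is $M^*(K_{3,3})$ or $R_{10}$.* Skew circuits are disjoint. Both $R_{10}$ and the cycles of length at least four have two disjoint cocircuits. So a simple regular matroid of rank $d\ge3$ without disjoint cocircuits is $M(K_{d+1})$ or $M^*(K_{3,3})$.

**Proposition 3.** *Every central polytope $P$ is affinely equivalent to a polytope of the second kind.*

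*Proof.* Use the minimal representation, with the origin at an interior lattice point. Write the facets as $F_a=\{a=-k_a\}$, where $a$ is linear and scaled as in Lemma 5, and $k_a\ge1$.

Call a nonzero lattice vector $g$ *short* if $|a(g)|\le1$ for all constraints $a$. Edge vectors are short. A short vector lies in $P$, and its ray leaves $P$ at a lattice point, hence at a vertex. So any flat containing a short vector cuts out a section through $0$.

Call a 2-face *rich* if it is a parallelogram and both diagonals are circuit directions. We begin with three facts.

**(A)** *Suppose that a two-dimensional flat contains two independent short circuits and has at most three circuit directions. Then its section through $0$ is a hexagon $\operatorname{conv}\{\pm e,\pm e',\pm(e-e')\}$, whose vertices are the short circuits of the flat.*

Indeed, two chords cross at $0$. This is impossible in a triangle, and in a parallelogram it requires four directions. By Lemma 2 the section is a hexagon. Its edges are primitive lattice vectors. The two short circuits form a lattice basis of the flat, since each is annihilated by a constraint that is $\pm1$ on the other. This gives (A). In particular, (A) applies to the plane of any 2-face that is not rich.

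**(B)** *If every circuit direction contains a short vector, then $P$ is a ball.*

Take independent short circuits $e,e'$ in a two-dimensional flat. If both $e+e'$ and $e-e'$ were circuits, constraints would take the absolute values $1$ and $2$ on $e+e'$. So (A) applies, and all short circuits are vertices.

Let $g,h$ be sign-compatible short circuits. Then $g-h\in P$, and since $g$ is a vertex, $g+h\notin P$. Hence no two circuits have disjoint supports. Also, every nonzero lattice vector is a sign-compatible sum of short circuits, by repeated subtraction of a conformal circuit [12]. For a vertex the partial sums lie in $P$, so there is only one summand. Thus $P=\{x:|a(x)|\le1\text{ for all }a\}$.

A space whose elementary vectors are multiples of $\{0,\pm1\}$-vectors has a regular matroid, which determines it up to signs of coordinates (Tutte and Camion; see [10]). Now (B) follows from the theorem of Oxley and Pfeil.

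**(C)** *Two independent constraints map $\Lambda$ onto $\mathbb Z^2$. If there is no rich face, three independent constraints map $\Lambda$ onto $\mathbb Z^3$.*

Indeed, the edges of $F_z$ generate $\Lambda\cap\ker z$, and constraints are $0$ or $\pm1$ on them. This gives the first claim. If $(x,y,z)$ is not onto, then $(x,y)$ maps each edge of $F_z$ to $0$ or $(\pm1,\pm1)$. Any 2-face of $F_z$ on which $(x,y)$ is injective is then rich.

**Step 1: Dimension three.** Suppose that $P$ is not a ball. By (A) and (B), some facet $F_z$ is rich, with constraints $x,y$ constant on its two diagonals. The image of $\Lambda$ under $(x,y,z)$ has index two, so by (C) it is $D_3$.

All edge vectors are now roots, and the facets $F_x,F_y,F_z$ show that every root occurs. So the constraints have the form (5). They are not all coordinates, since the edges are not parallel to the axes. By (A), the six roots in some plane $\pm x\pm y\pm z=0$ are vertices. Each coordinate plane therefore contains two opposite roots $\pm r$ as vertices.

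The section in a coordinate plane has primitive edges, four circuit directions, and chords crossing at $0$. If it were an octagon, its chords parallel to $r$ would have length $|r|$ or $3|r|$, but $[-r,r]$ has length $2|r|$. By Lemma 2 it is therefore the square on the four roots, or a hexagon on those roots and one pair $\pm2\varepsilon_i$. So all twelve roots are vertices.

Suppose that another vertex $w$ lies off the axes, say with $w_1\ge w_2\ge w_3\ge0$, $w_1\ge2$ and $w_2\ge1$. Put $r=(1,1,0)$. Then $w-r$ is a nonnegative combination of $(1,0,\pm1)$ and $(0,1,\pm1)$, each of which is $r$ minus another root. So $r$ is not a vertex, a contradiction.

Thus $P$ is the cuboctahedron with at most one pair $\pm2\varepsilon_i$ added. Adding a pair gives $T_3$.

From now on let $d=\dim P\ge4$, and use induction on $d$.

**Step 2: There is no rich face.** Suppose that $R$ is rich. Shift its two diagonal constraints so that $R$ is given by $|x|+|y|\le1$ in its plane. Let $G\supset R$ be a 3-face, with coordinates $(x,y,z)$, where $z$ is the slack of $R$. Since $G$ is a proper face, it is empty.

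All rising edges of $G$ have the same parity of $\dot x+\dot y$. Suppose that it is odd, so that they are among $(\pm1,0,1)$ and $(0,\pm1,1)$. Then $(0,0,1)$ is a lattice point. By the crossing rule it is not a vertex, so it lies outside $G$. Hence some facet slack $h=h_0+\alpha x+\beta y+\delta z$ has $h_0+\delta\le-1$.

Put $\rho=\max\{|\alpha|,|\beta|\}$. Nonnegativity on $R$ gives $h_0\ge\rho$. The edge rule on a rising edge gives $\delta\ge-1-\rho$. So both hold with equality. Then $h$ vanishes at a vertex of $R$ and decreases along every rising edge, which is impossible.

Thus $\dot x+\dot y$ is even on the edges of $R$ and on the rising edges of every 3-face containing $R$. For a flag through $R$, the basis in Lemma 5 can be chosen among these edges. So $\dot x+\dot y$ is even on $\Lambda$, contrary to (C).

**Step 3: Hyperplane sections.** Put $P_a=P\cap\ker a$. A large lattice polygon has two vertices congruent modulo $2\Lambda$, and so contains a nonvertex lattice point. Hence $P_a$ has no large 2-face. Applying (A) to the 2-faces of $F_a$ shows that the lattice of $P_a$ is all of $\Lambda\cap\ker a$. So $P_a$ is central, and by induction it is of the second kind, with center $0$. The same holds for sections through any other interior lattice point.

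We claim that $k_a=1$. Otherwise $P\cap\{a=-2\}$ has dimension $d-1$. Either its vertices are pairwise incongruent modulo $2\Lambda$, or it contains an interior lattice point of $P$ and is of the second kind. In both cases its lattice points represent at least $d$ classes.

By (P2), at most $d-1$ classes with even $a$ contain no vertex of $P_a$. So some lattice point $w\in P$ with $a(w)=-2$ is congruent to a vertex $v$ of $P_a$. Then $(w\pm v)/2$ are two nonvertex lattice points in the section $a=-1$, contrary to (P1).

Since $P_b=-P_b$, every constraint now satisfies $|a|\le1$ on $P_b$. By (P3), the nonzero restricted constraints are exactly the facet constraints of $P_b$. If every $P_b$ is a ball, then all circuit directions contain short vectors, and $P$ is a ball by (B). Assume that some $P_b$ is not a ball.

**Step 4: Dimension four.** Here $P_b$ is a cuboctahedron. Take constraints $y_1,y_2,y_3$ that define its squares, and put $y_4=b$. They map $\Lambda$ to a sublattice of index two, which is $D_4$ by (C).

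Each $P_{y_i}$ has three constraints of index two, so it is a cuboctahedron. Hence all 24 roots are vertices of $P$. By (5), $P$ is defined by some of the inequalities
$$\langle w,y\rangle\le2,\qquad w\in\{\pm2\varepsilon_i\}\cup\{\pm1\}^4.$$
The inequality for $w$ is absent exactly when $w\in P$.

Two orthogonal vectors $w$ cannot both lie in $P$, since their midpoint is a root. So any $w\in P$ lies in some $P_a$, and then $-w\in P$. Since the $y_i$ are constraints, it follows that $w\in\{\pm1\}^4$ and $P\subseteq[-1,1]^4$.

Two such vectors that are neither parallel nor orthogonal differ, up to sign, in a single coordinate. They would span an edge that violates the edge rule. So at most one pair $\pm w$ lies in $P$. The symmetries of the 24-cell are transitive on its facets, so $P$ is the 24-cell or the capped 24-cell.

**Step 5: Dimension five.** Here $P_b$ is one of the two polytopes just found. The twelve facet directions of the 24-cell form three orthogonal *frames*, which are its only independent quadruples of index greater than one. The capped 24-cell lacks one of the twelve directions.

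Take any constraints $y_1,\dots,y_4$ that restrict to a complete frame of $P_b$, and put $y_5=b$. They map $\Lambda$ to a sublattice of index two. Any four of them are onto $\mathbb Z^4$, by Step 2 and (C) applied to the sections $P_{y_i}$. So the sublattice is $D_5$, and
$$y_1+\dots+y_4+b\text{ is even on }\Lambda\text{ for every such choice.} \tag{6}$$

Fix one choice. No $P_{y_i}$ is a ball, so its vertices are its 24 roots and at most one pair of sign vectors. By (5), $P$ is defined by inequalities $\pm y_i\le1$ and $\langle\sigma,y\rangle\le2$ with $\sigma\in\{\pm1\}^5$. All of the former are present, since $\pm2\varepsilon_i\notin P$. By parity, every vertex then has a zero coordinate. So at most ten vertices are not roots.

Suppose that the inequality for $\sigma$ is absent, say for $\sigma=\mathbf 1$. For each $j$, the point with $y_j=1$ and all other entries $\frac12$ lies in $P$. So the face $y_j=1$ has a vertex with coordinate sum at least three, which must be $\mathbf 1-\varepsilon_i$ with $i\ne j$. Thus at least two vertices $w$ satisfy $\langle\sigma,w\rangle=4$. Each vertex that is not a root satisfies this for exactly two $\sigma$. So at most ten of the 32 inequalities are absent, and at least 22 are present.

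On $P_b$, these inequalities restrict either to 16 sign vectors, all in complete frames, or to 14, of which 8 form a complete frame. If each sign vector in a complete frame had only one extension, at most $\max\{16,8+12\}=20$ would be present. So one of them has two extensions. These two constraints differ by $b$, which contradicts (6).

Hence in dimension five $P$ is a ball. By Step 3 and induction, the same holds in all higher dimensions. ∎

### 5.3 Central Faces Are Factors

Each edge vector $e$ of a polytope of the second kind is short, and so is a vertex by (P1). The chord $[-e,e]$ shows that the polytope is uneven.

**Proposition 4.** *A VCW polytope $G$ with a central facet $F$ is a prism over $F$.*

*Proof.* A central polytope is not a nontrivial product, since such a product would have nonvertex lattice points on its boundary. Nor is it a facet of a polytope of the first kind. By Theorem 2, $G$ therefore has no large 2-face.

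Let $s$ be the slack of a facet of $G$ that meets $F$ in a ridge. If $F$ is a cuboctahedron, take this ridge to be a triangle. Then $R=F\cap\{s=1\}$ passes through the center of $F$. We claim that $\tilde R=G\cap\{s=1\}$ is a prism over $R$. For $\dim F\ge4$ this holds by induction, since $R$ is central by Step 3 above.

For $\dim F=3$, the section $R$ is a hexagon. Its edges are edges of $F$, except for one opposite pair when $F=T_3$. If $\tilde R$ is not a prism, Proposition 1 gives two edges of $R$ that have type $L$ and are edges of $F$.

Let $e$ be either of them. Its large side in $\tilde R$ is not a face of $G$, so it passes through the relative interior of a facet $F_1$ of $G$. Since $\dim G=4$, the edge $e$ lies in a third facet besides $F$ and $F_1$. The slack of that facet vanishes on neither of the two facets of $\tilde R$ through $e$. So on $\tilde R$ it is minimized exactly on $e$. Having two such edges contradicts Lemma 4, and the claim follows.

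Let $\gamma_s$ be the direction of the prism $\tilde R$. By Lemma 3(b), every constraint that is nonconstant on $R$ is constant along $\gamma_s$. So is $s$ itself.

Choose a second slack $s'$, with section $R'\ne R$. The constraints that are nonconstant on both $R$ and $R'$, together with $s$ and $s'$, are constant along both $\gamma_s$ and $\gamma_{s'}$. Their restrictions to $F$ include every facet direction of $F$, so they have rank at least $\dim F$. Hence $\gamma_s$ and $\gamma_{s'}$ are parallel.

Every constraint that is nonconstant on $F$ is nonconstant on $R$ or on $R'$, and so is constant along this direction. Thus $G$ is a prism. ∎

*Proof of Theorem 3.* Lemma 5 gives the coordinates. If $P$ is not empty, it has a central face $K$. This face is of the second kind by Proposition 3. It is a factor of $P$ by Proposition 4 and Lemma 3(c). ∎

## 6 Proofs of Theorems 1 and 4

*Proof of Theorem 1.* Factors of a VCW polytope are copies of faces, and so are VCW. Repeated use of Theorems 2 and 3 leaves an empty VCW factor, which is ICW.

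Conversely, the circuits of a product are those of its factors, and empty ICW polytopes are VCW. It remains to check the exceptional polytopes.

If the reflection in $g^\perp$ preserves a polytope, then a maximal step along $g$ takes a vertex to its mirror image. This applies to every circuit in the following cases.

| Polytope | Circuit directions |
|---|---|
| dihedral polygons, dodecahedron | the edge directions |
| cube slices | $\varepsilon_i-\varepsilon_j$ |
| truncated cubes and octahedra, cuboctahedron | $\varepsilon_i,\ \varepsilon_i\pm\varepsilon_j$ |
| 24-cell | $\varepsilon_i,\ \varepsilon_i\pm\varepsilon_j,\ (\pm1,\pm1,\pm1,\pm1)$ |

The chamfered tetrahedron has the same circuits as the cuboctahedron, and the reflections for $\varepsilon_i\pm\varepsilon_j$ preserve it. A step along $\varepsilon_i$ joins a corner of the cube to an adjacent edge midpoint, or joins two opposite edge midpoints of a face of the cube.

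The balls have totally unimodular descriptions, so they are ICW by [1, Theorem 3]. Maximal steps end on the boundary, where all lattice points are vertices.

Finally, every circuit of the capped 24-cell is a circuit of the 24-cell. At the apex $2\varepsilon_1$, the feasible circuits are the edge directions and $-\varepsilon_1$, which leads to the other apex. At a root, a feasible circuit either enters the 24-cell or follows an edge to an apex. In the first case the step reaches another root, and it ends there because that root is a vertex. ∎

*Proof of Theorem 4.* We may use the minimal representation. We first prove the bound $d$ by induction. Circuit walks in a section are circuit walks in $P$, and walks in the factors of a product can be concatenated. By Theorem 1, we may assume that $P$ is exceptional or empty. Let $v,w$ be distinct vertices.

For the polytopes in the table, the reflections along circuits generate a finite group that is transitive on the vertices. Every reflection in this group is conjugate to a generator, so it is a reflection along a circuit. Every element of a finite real reflection group of rank $d$ is a product of at most $d$ of its reflections (Carter's lemma [5]). This gives a walk with at most $d$ steps.

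In the other cases, it suffices to find a nonconstant constraint that puts $v$ and $w$ on equal or consecutive levels. At most one edge step then brings $v$ to the level of $w$, and induction applies in that section.

In the balls and the capped 24-cell, the levels are $-1,0,1$, and some constraint vanishes at $w$. In the chamfered tetrahedron, an edge midpoint lies on the middle level of a coordinate, and any two uncut corners share a coordinate.

Now let $P$ be empty, with lattice and scaling as in Lemma 5. Suppose that $|\dot a(w-v)|\ge2$ for all constraints $a$. Choose a circuit $g$ that is primitive in $\Lambda$ and sign-compatible with $w-v$ [12].

Let $v'$ be $v$ or one of its neighbors. Each $\dot a(w-v')$ is nonzero and has the same sign as $\dot a(w-v)$. So $g$ is feasible at $v'$. The maximal step ends at a vertex, and by emptiness this vertex is $v'+g$.

Consequently $v+g+e\in P$ for every edge vector $e$ at $v$. Since $g$ is a nonnegative combination of these vectors, it is feasible at $v+g$. This contradicts the maximality of the step from $v$, and proves the bound $d$.

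If $f\ge2d$, then $d\le f-d$. Otherwise $v$ and $w$ share a facet. That facet is VCW, has dimension $d-1$, and has at most $f-1$ facets. The bound $f-d$ follows by induction. ∎
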